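# Regularizable cones and convex inequalities in non-locally convex spaces

Claude

*Autonomous unpublished manuscript*

**Contents.** Introduction. § 1. Regularizable cones. § 2. Necessity of regularization in metrizable spaces. § 3. The alternative in non-separable spaces. References.

## Introduction

The purpose of this paper is to determine how much convexity an ordered linear topological space must possess for the basic theorems on convex inequalities to hold in it.

The question comes from Hoang Tuy's memoir [14]. A theorem of the alternative ([14], Corollary 2.4) and Golshtein's duality theorem ([14], Theorem 3.7) are stated there for a space $Y$ with a positive cone $N$, without assuming local convexity. This is made possible by a special notion of approximate solution, in which the errors are confined to small *regularizing sets* for $N$. Such sets need not exist, and their existence is not discussed in [14]. We call $N$ *regularizable* if it has arbitrarily small ones, modulo $N$, and we ask: *if approximate solutions are understood in the ordinary sense, do the two theorems hold for any cones other than the regularizable ones?*

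In Section 1 we formulate these theorems, together with the extension theorem for positive linear forms, and check that all three hold for regularizable cones. This part follows known lines.

In Section 2 we prove the converses.

- If $Y$ is metrizable, the duality theorem holds only when $N$ is regularizable.
- If $Y$ is metrizable and complete, the same is true of duality for linear programs alone, and of the extension theorem.
- If $Y$ is metrizable and separable, the same is true of the alternative.

The closest earlier results are two theorems of Kalton, which concern the cone $N=\{0\}$ and linear subspaces. By the first, an F-space with the Hahn–Banach extension property is locally convex [5]. By the second, a separable non-locally convex F-space with separating dual contains a proper closed weakly dense subspace [6]. Both are special cases of Theorems 2.1 and 2.2. We borrow from [5] the idea of comparing neighborhoods with their closures in a weaker topology.

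In Section 3 we show that without separability the two theorems are no longer equivalent. We construct a quasi-Banach space of density $\aleph_1$, not locally convex and with separating dual, in which every proper closed convex set lies in a closed half-space. There the alternative holds for *every* cone, while duality fails for $N=\{0\}$. The example also gives a negative answer to the question of Duren, Romberg and Shields [2] whether every non-locally convex F-space with separating dual contains a proper closed weakly dense subspace. Affirmative answers were known for the classical spaces [2], [13] and for all separable spaces [6]. We know of no earlier solution of the non-separable case.

All spaces are real, and the axiom of choice is assumed. A *neighborhood* is a neighborhood of the origin. We use the following standard facts (see [9]).

1. The convex neighborhoods of $Y$ form a local base for a locally convex topology $\mu$, possibly non-Hausdorff, with the same continuous linear forms as $Y$. Hence a convex set is $\mu$-closed if and only if it is weakly closed. It is $\mu$-dense if and only if it lies in no closed half-space.

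2. A metrizable $Y$ has an F-norm $|\cdot|$, which is subadditive and satisfies $|ty|\le|y|$ for $|t|\le1$. We put $U(\delta)=\{y:|y|<\delta\}$ and $U_k=U(2^{-k})$. The sets $\operatorname{co}U_k$ are $\mu$-open and form a local base for $\mu$. An *F-space* is a complete metrizable space.

3. Eidelheit's theorem holds in every linear topological space: two disjoint non-void convex sets, one of them open, are separated by a non-zero continuous linear form.

## § 1. Regularizable cones

**1. Definition.** Let $N\subset Y$ be a convex cone containing $0$, not necessarily closed or pointed. We write $y_1\preceq y_2$ for $y_2-y_1\in N$, and $N^*$ for the set of continuous linear forms that are non-negative on $N$.

Following [14], a set $V_0$ is *regularizing* for $N$ if $0$ lies in its closure and $N+V_0$ is convex with non-void interior. In [14] the set $V_0$ enters the inequalities only through $N+V_0$, so we measure its size modulo $N$. The cone $N$ is called *regularizable* if, for every neighborhood $U$, the set $U+N$ contains a regularizing set.

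LEMMA 1.1. *The cone $N$ is regularizable if and only if, for every neighborhood $U$, the set $U+N$ (equivalently, $U-N$) contains a convex neighborhood.*

Proof. A convex neighborhood is a regularizing set. Conversely, take a balanced neighborhood $V$ with $V+V\subset U$ and a regularizing set $V_0\subset V+N$. Let $y_0$ be interior to the convex set $N+V_0$. Since $0$ is in the closure of this set, $ty_0$ is interior to it for $0<t\le1$. If $ty_0\in V$, then $N+V_0-ty_0$ is a convex neighborhood contained in $U+N$. The sign of $N$ is immaterial, because symmetric neighborhoods form a local base. ∎

Every cone in a locally convex space is regularizable. So is every cone with an interior point $y_0$, as the sets $N-\varepsilon y_0$ show. An example is $\{y:y_1\ge\sum_{i\ge2}|y_i|\}$ in $\ell_p$, $0<p<1$. The product of countably many copies of this cone is a closed, pointed, regularizable cone without interior in a non-locally convex F-space.

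**2. Three properties.** Let $D$ be a non-void convex subset of a linear space, $T:D\to Y$ a map convex with respect to $\preceq$, and $S$ a finite convex function on $D$. Consider the system and the program

$$x\in D,\quad Tx\preceq0; \tag{1.1}$$

$$\inf\{Sx:\ x\in D,\ Tx\preceq0\}. \tag{1.2}$$

They are called *linear* if $D$ is a linear manifold and $T,S$ are affine. As in Duffin [1], we call (1.1) *asymptotically consistent* if $T(D)$ meets $U-N$ for every neighborhood $U$. Besides its value $\alpha$, the program has an *asymptotic value* and a *dual value*:

$$\alpha'=\sup_U\ \inf\{Sx:\ x\in D,\ Tx\in U-N\},\qquad \tilde\alpha=\sup_{g\in N^*}\ \inf_{x\in D}\,[g(Tx)+Sx].$$

We study the following properties of the pair $(Y,N)$.

(Alt) *Whenever (1.1) is not asymptotically consistent, there is a non-zero $g\in N^*$ with $g(Tx)\ge0$ for all $x\in D$.*

(Dual) *Whenever (1.1) is asymptotically consistent, $\alpha'=\tilde\alpha$.*

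(Ext) *If a linear form on a subspace $L\subset Y$ is bounded above on $L\cap(U-N)$ for some neighborhood $U$, then it extends to an element of $N^*$.*

The first two are the statements of [14] mentioned in the Introduction, with ordinary approximate solutions. The third is the Bauer–Namioka form of Krein's extension theorem ([12], Chapter V). For $N=\{0\}$ it is the Hahn–Banach extension property.

The next theorem is essentially known (see [1], [3], [14]). We prove it for completeness.

THEOREM 1.1. *If $N$ is regularizable, then* (Alt), (Dual) *and* (Ext) *hold.*

Proof. Given a neighborhood $U$, let $W\subset U-N$ be an open convex neighborhood. Then also $W-N\subset U-N$.

(Alt) If $T(D)$ misses $U-N$, the convex set $T(D)+N$ misses $W$. A separating form $g\neq0$ satisfies $g(Tx+z)\ge0$ for $x\in D$, $z\in N$. Hence $g\in N^*$ and $g(Tx)\ge 0$.

(Dual) Let $g\in N^*$ and $\varepsilon>0$. We have $g(Tx)<\varepsilon$ whenever $Tx\in\{|g|<\varepsilon\}-N$, which gives $\tilde\alpha\le\alpha'$.

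Now let $\beta<\alpha'$, and choose $U$ so that $Tx\in U-N$ implies $Sx>\beta$. The convex set $\{(Tx+z,Sx+s):x\in D,\ z\in N,\ s\ge0\}$ misses $W\times(-\infty,\beta)$. Separation gives a non-zero pair $(g,\lambda)$ with $g\in N^*$, $\lambda\ge0$ and
$$g(Tx)+\lambda Sx\ge\sup_W g+\lambda\beta\qquad(x\in D).$$
If $\lambda=0$, then $\sup_Wg>0$, contrary to asymptotic consistency. Dividing by $\lambda$ we obtain $\tilde\alpha\ge\beta$.

(Ext) Let $f\ne0$, and let $f<c$ on $L\cap(U-N)$. The manifold $\{y\in L:f(y)=c\}$ misses the open convex set $W-N$. A separating form, taken with the proper sign, belongs to $N^*$ and equals a positive constant on this manifold. A positive multiple of it extends $f$. ∎

**3. Obstructions.** The converse theorems will be reduced to the construction of suitable convex sets.

LEMMA 1.2. *Let $C\subset Y$ be a non-void convex set missing $U-N$, where $U$ is a balanced neighborhood.*

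1) *If $\inf_Cg\le0$ for every $g\in N^*$, there is a consistent program with $\alpha=\alpha'=0$ and $\tilde\alpha=-\infty$. If in addition $C$ is a linear manifold, the program can be taken linear, and* (Ext) *fails.*

2) *If $C$ lies in no closed half-space,* (Alt) *fails. If in addition $C$ is a linear manifold, it fails for a linear system.*

Proof. 1) Let $D\subset Y\times\mathbb R$ be the convex cone generated by $C\times\{1\}$, including the origin. When $C$ is a linear manifold, take the linear span instead. Put $T(y,t)=y$ and $S(y,t)=-t$. The origin is feasible.

If $(y,t)\in D$, $y\in\varepsilon U-N$ and $t\ge\varepsilon>0$, then $y/t\in C\cap(U-N)$, which is impossible. Hence $\alpha=\alpha'=0$. For $g\in N^*$ choose $c\in C$ with $g(c)<1$. Then $g(tc)-t\to-\infty$ as $t\to+\infty$, so $\tilde\alpha=-\infty$.

If $C$ is a linear manifold, then, as $0\notin C$, some linear form $f$ on $L=\operatorname{span}C$ equals $1$ on $C$. We have $f<1$ on $L\cap(U-N)$, for otherwise some $y/f(y)$ would lie in $C\cap(U-N)$. An extension $g\in N^*$ of $f$ would have $\inf_Cg=1$.

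2) Take $D=C$ and $Tx=x$. ∎

## § 2. Necessity of regularization in metrizable spaces

**1. A dichotomy.** For a neighborhood $U$, let $H(U)$ denote the $\mu$-closure of $U-N$. We distinguish two cases, according as all these sets are $\mu$-neighborhoods or not.

LEMMA 2.1. *Suppose that some $H(U)$ is not a $\mu$-neighborhood. Then there is a balanced neighborhood $V$ with the following property. In any non-void $\mu$-open sets $O_1,O_2,\dots$ one can choose points $y_k\in O_k$ such that*

$$\sum_{i=1}^ka_iy_i\notin V-N\qquad\text{whenever}\quad\sum_{i=1}^k|a_i|\ge1 .$$

Proof. Take $V$ balanced with $V+V\subset U$, and put $H=H(V)$. Then $tH\subset H$ for $0\le t\le1$, and $V+H\subset H(U)$.

For compact $K\subset Y$ and $\lambda>0$, the set $K+\lambda H$ is $\mu$-closed. It has no $\mu$-interior point. Otherwise, after a translation of $K$, it would contain a convex neighborhood $W$, and for small $t>0$ we should have
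$$tW\subset tK+t\lambda H\subset V+H\subset H(U),$$
contrary to the hypothesis. The union of two closed nowhere dense sets is nowhere dense. Therefore

(∗) *every non-void $\mu$-open set contains a point $y$ such that neither $y$ nor $-y$ belongs to $K+\lambda H$.*

It suffices to choose the $y_k$ so that each of the compact symmetric sets
$$Z_k=\Big\{\sum_{i\le k}a_iy_i:\ \sum_{i\le k}|a_i|=1\Big\}$$
misses $H$. For $k=1$, use (∗) with $K=\{0\}$ and $\lambda=1$.

Suppose that $Z_k$ misses $H$. There is an open balanced convex neighborhood $W$ such that $Z_k+W$ misses $H$. Fix $d\in O_{k+1}$, and choose $\eta\in(0,1)$ so that $bd-|b|z\in\frac12W$ whenever $z\in Z_k$ and $|b|\le\eta$. Put $K=\{sz:0\le s\le\eta^{-1},\ z\in Z_k\}$. By (∗) we can choose
$$y_{k+1}\in O_{k+1}\cap(d+\tfrac12W),\qquad \pm y_{k+1}\notin K+\eta^{-1}H .$$

A point of $Z_{k+1}$ has the form $(1-|b|)z+by_{k+1}$, with $z\in Z_k$ and $|b|\le1$. If $|b|\le\eta$, it equals
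$$z+(bd-|b|z)+b(y_{k+1}-d)\in Z_k+W,$$
and so is not in $H$. If $|b|>\eta$ and the point were in $H$, division by $|b|$ would put $y_{k+1}$ or $-y_{k+1}$ in $K+\eta^{-1}H$. Thus $Z_{k+1}$ misses $H$. ∎

LEMMA 2.2. *Let $Y$ be an F-space in which every $H(U)$ is a $\mu$-neighborhood. If $N$ is not regularizable, some point $y^0$ of the $\mu$-closure of $-N$ is at positive distance from $-N$.*

Proof. Suppose there is no such point. The sets $W_k=H(U_k)\cap\operatorname{co}U_k$ are $\mu$-neighborhoods. Let $y\in W_m$. Starting from $y_m=y$, we can write successively
$$y_k=u_k-z_k+y_{k+1},\qquad u_k\in U_k,\quad z_k\in N,\quad y_{k+1}\in W_{k+1}.$$
By completeness, $u=\sum_{k\ge m}u_k$ exists, and $|u|\le2^{1-m}$. Since $y_k\to0$ in $\mu$, the point $y-u$ lies in the $\mu$-closure of $-N$. It is therefore at distance zero from $-N$.

It follows that $W_m\subset U_{m-2}-N$ for every $m$. By Lemma 1.1, $N$ is regularizable, a contradiction. ∎

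For convex sets, completeness can be dispensed with.

LEMMA 2.3. *Let $Y$ be metrizable and $N$ not regularizable. For every sequence $(d_k)$ in $Y$ there is a sequence $(y_k)$ in $Y$ such that $y_k-d_k\to0$ weakly and $\operatorname{co}\{y_k\}$ misses $U(\delta)-N$ for some $\delta>0$.*

Proof. Assume first that $Y$ is complete. If Lemma 2.1 applies, use it with $O_k=d_k+\operatorname{co}U_k$.

Otherwise take $y^0$ from Lemma 2.2, and let $2\delta$ be its distance from $-N$. Choose $t_k\ge1$ with $|d_k/t_k|<2^{-k}\delta$, and then $z_k\in N$ with $t_k(y^0+z_k)\in\operatorname{co}U_k$. Put
$$y_k=d_k+t_k(y^0+z_k).$$
Let $y=\sum\lambda_ky_k$ be a convex combination, and put $s=\sum\lambda_kt_k\ge1$. Since $\lambda_k/s\le1/t_k$, we have
$$y/s\in y^0+N+\sum(\lambda_k/s)d_k\subset y^0+N+U(\delta).$$
If $y\in U(\delta)-N$, then also $y/s\in U(\delta)-N$. This gives $y^0\in U(2\delta)-N$, which is false.

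In general, let $\hat Y$ be the completion of $Y$. The cone $N$ is not regularizable in $\hat Y$ either: as $N\subset Y$, an inclusion $\hat W\subset\hat U-N$ gives $\hat W\cap Y\subset(\hat U\cap Y)-N$. We thus obtain points $\hat y_k\in\hat Y$ such that $\hat y_k-d_k\to 0$ weakly and $\operatorname{co}\{\hat y_k\}$ is at distance at least $2\delta>0$ from $-N$. Choose $y_k\in Y$ with $|y_k-\hat y_k|<2^{-k}\delta$.

Corresponding convex combinations of the two sequences are at distance less than $\delta$. Also, every continuous linear form on $Y$ extends continuously to $\hat Y$. Hence $(y_k)$ is as required. ∎

**2. Duality and extension.**

THEOREM 2.1. *Let $Y$ be metrizable and $N$ any convex cone in $Y$. The following conditions are equivalent:*

1) *$N$ is regularizable;*
2) (Dual) *holds;*
3) *no consistent program (1.2) has $\alpha=\alpha'=0$ and $\tilde\alpha=-\infty$.*

*If $Y$ is complete, they are also equivalent to each of the following:*

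4) (Dual) *holds for linear programs;*
5) (Ext) *holds.*

Proof. By Theorem 1.1, condition 1) implies all the others, and clearly 2) implies 3).

Let $N$ be non-regularizable. Apply Lemma 2.3 with $d_k=0$. The set $C=\operatorname{co}\{y_k\}$ satisfies the hypothesis of Lemma 1.2, 1), so 3) fails.

If $Y$ is complete, we can find a linear manifold $C$ satisfying the same hypothesis. When Lemma 2.1 applies, take $O_k=\operatorname{co}U_k$ and let $C$ be the affine hull of the $y_k$. It misses $V-N$, and $g(y_k)\to0$ for every $g\in N^*$. Otherwise take $C=\{y^0\}$ from Lemma 2.2. Here $g(y^0)\le0$ for $g\in N^*$, because $g$ is $\mu$-continuous. In both cases Lemma 1.2 shows that 4) and 5) fail. ∎

For $N=\{0\}$, the implication 5) ⇒ 1) is the theorem of [5].

Recall that $N$ is *normal* if the sets $(U+N)\cap(U-N)$ form a local base. This is so for the positive cone of every topological vector lattice.

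COROLLARY 2.1. *In a metrizable space $Y$ with a normal cone,* (Dual) *holds if and only if $Y$ is locally convex.*

Indeed, a symmetric convex neighborhood contained in $U+N$ is contained in $(U+N)\cap(U-N)$.

**3. The alternative.**

THEOREM 2.2. *Let $Y$ be separable and metrizable. Then* (Alt) *holds if and only if $N$ is regularizable. If, moreover, $Y$ is complete and $N$ is weakly closed, it suffices to require* (Alt) *for linear systems.*

Proof. Sufficiency of regularizability is contained in Theorem 1.1. Let $N$ be non-regularizable, and let $(d_k)$ be a sequence in which each point of a countable dense set occurs infinitely often. If $y_k-d_k\to0$ weakly, then $\{y_k\}$ lies in no closed half-space. The first assertion now follows from Lemma 2.3 and Lemma 1.2, 2).

Under the additional hypotheses, the conclusion of Lemma 2.2 is impossible, so Lemma 2.1 applies. Take $O_k=d_k+\operatorname{co}U_k$, and apply Lemma 1.2, 2) to the affine hull of the $y_k$. ∎

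For $N=\{0\}$, the closure of this affine hull is a translate of a proper closed weakly dense subspace. We thus recover the theorem of [6].

Remarks. 1. Metrizability cannot be omitted from Theorem 2.1. Gregory and Shapiro [4] showed that between the weak and the norm topologies of an infinite-dimensional Banach space there is a linear topology which is not locally convex. In it the cone $\{0\}$ is not regularizable. But the closures of convex sets and the continuous linear forms are the same as for the norm, and the asymptotic value lies between $\tilde\alpha$ and its value for the norm. Hence (Dual) holds.

2. Completeness cannot be omitted from 5) ⇒ 1). Kalton [7] constructed a non-locally convex quasi-normed space with the Hahn–Banach extension property.

3. Weak closedness cannot be omitted from the last part of Theorem 2.2. Ribe's space [11] is a separable non-locally convex F-space $Y$ containing a line $L$ with $Y/L\cong\ell_1$. If $M$ is a proper closed subspace, then $M+L$ is closed. So either $M$ is a hyperplane, or $M+L$ lies in a closed hyperplane. Hence, for $N=\{0\}$, the alternative holds for linear systems. By Theorem 2.2 it fails for some convex system.

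## § 3. The alternative in non-separable spaces

**1. Statement.** We now show that separability is essential in Theorem 2.2.

THEOREM 3.1. *Let $E$ be a separable quasi-Banach space and $\Gamma$ an uncountable set. There is a quasi-Banach space $Y$, containing $E$ as a closed subspace, such that:*

1) *$Y/E$ is isomorphic to $\ell_1(\Gamma)$;*
2) *every continuous linear form on $E$ extends continuously to $Y$;*
3) *every closed convex set $C\ne Y$ lies in a closed half-space.*

The space will be a twisted sum of the kind introduced by Ribe [11] and by Kalton and Peck [8], who used Lipschitz functions of the logarithms of the coordinates. Here the Lipschitz function is a curve which travels very slowly through the convex hull of the unit ball of $E$. Averaging $n$ disjointly supported vectors shifts the parameter of the curve by $\log n$. The uncountability of $\Gamma$ will force every weakly dense convex set to contain enough such averages.

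**2. Construction.** By the Aoki–Rolewicz theorem [9], we may assume that $\|\cdot\|^p$ is subadditive on $E$ for some $p\in(0,1]$. Let $B$ be the closed unit ball of $E$, and put $A=\operatorname{co}B$.

Take a sequence dense in $A$, and let $A_m\subset A$ be the absolutely convex hull of its first $m$ terms. Since $A_m$ is compact, there are a finite set $P_m\subset A_m$ and a positive integer $R_m$ with

$$A_m\subset P_m+B,\qquad A_m\subset R_mB. \tag{3.1}$$

Form a sequence $v_1,v_2,\dots$ by listing the set $P_1$ $R_1$ times, then the set $P_2$ $R_2$ times, and so on. The interval of indices occupied by one listing of $P_m$ is called a *round of order $m$*.

Put $\tau_1=1$. Given $\tau_k$, choose $\varepsilon_k>0$, an integer $n_k$, and $\tau_{k+1}$ so that

$$\varepsilon_k\tau_k\|v_k\|\le2^{-k},\qquad \log n_k\ge\tau_k+\varepsilon_k^{-1},\qquad\tau_{k+1}=\log n_k+\tau_k+\varepsilon_k^{-1}.$$

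There is a piecewise linear function $\theta_k:\mathbb R\to[0,1]$, with Lipschitz constant at most $\varepsilon_k$, such that

$$\theta_k=0\ \text{ outside }(\tau_k,\tau_{k+1}),\qquad\theta_k=1\ \text{ on }[\log n_k,\ \log n_k+\tau_k]. \tag{3.2}$$

Put $\Theta(t)=\sum_k\theta_k(t)v_k$. At most one term is non-zero, so $\Theta(t)\in A$. Also $\Theta(t)=0$ for $t\le1$.

Let $Q$ be the set of finite sums $\sum\lambda_kv_k$ with $|\lambda_k|\le\varepsilon_k\tau_k$. It is absolutely convex. It is bounded in $E$, because $\|q\|^p\le\sum_k2^{-kp}$ for $q\in Q$.

Let $\Phi$ be the space of finitely supported elements of $\ell_1(\Gamma)$. For $x\in\Phi$, $x\neq 0$, define
$$\Omega_0(x)=\sum_{x(\gamma)\ne0}x(\gamma)\,\Theta(-\log|x(\gamma)|),\qquad\Omega(x)=\|x\|_1\,\Omega_0(x/\|x\|_1),$$
and put $\Omega_0(0)=\Omega(0)=0$. The map $\Omega$ is homogeneous, and

$$\Omega(x)\in\|x\|_1A. \tag{3.3}$$

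LEMMA 3.1. *If $\|x\|_1\le1$, then $\Omega(x)-\Omega_0(x)\in Q$. For all $x,x'\in\Phi$,*
$$\Omega(x+x')-\Omega(x)-\Omega(x')\in5(\|x\|_1+\|x'\|_1)\,Q .$$

Proof. We use the inequality $s\log(1/s)\le\frac12$ for $0<s\le1$. The coefficient of $v_k$ in $\Omega(x)-\Omega_0(x)$ has modulus at most $\varepsilon_k\|x\|_1\log(1/\|x\|_1)\le\varepsilon_k$. This proves the first assertion.

For the second, we may assume that $\|x\|_1+\|x'\|_1=1$. Put $f(c)=c\,\theta_k(-\log|c|)$ and $f(0)=0$. If $s=|a|+|b|>0$ and $0<|c|\le s$, then
$$|f(c)-c\,\theta_k(-\log s)|\le\varepsilon_k|c|\log(s/|c|)\le\tfrac12\varepsilon_ks .$$
Taking $c=a+b,\ a,\ b$, we get $|f(a+b)-f(a)-f(b)|\le2\varepsilon_k(|a|+|b|)$. Summation over the coordinates gives $\Omega_0(x+x')-\Omega_0(x)-\Omega_0(x')\in2Q$. It remains to apply the first assertion three times. ∎

By Lemma 3.1, the formula
$$\|(w,x)\|=\|w-\Omega(x)\|+\|x\|_1$$
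defines a quasi-norm on $Y_0=E\times\Phi$. Let $Y$ be the completion of $Y_0$. Let $B_Y$ be the closure in $Y$ of the unit ball of $Y_0$; it is a bounded balanced neighborhood. We identify $E$ with the closed subspace $E\times\{0\}$.

The quotient $Y_0/E$ is isometric to $\Phi$. Hence $(w,x)\mapsto x$ extends to a quotient map $\pi:Y\to\ell_1(\Gamma)$ with kernel $E$. This is property 1).

If $f$ is a linear form on $E$ with $|f|\le1$ on $B$, then $|f|\le1$ on $A$. By (3.3), $|f(w)|\le\|(w,x)\|$. So $(w,x)\mapsto f(w)$ extends continuously to $Y$, which is property 2).

**3. The basic lemma.**

LEMMA 3.2. *Let $C\subset Y$ be convex, and let $\pi(C)$ be dense in $\ell_1(\Gamma)$. Then $\frac14A\subset C+M$ for some bounded set $M\subset Y$.*

Proof. Let $e_\gamma$ be the unit vectors of $\ell_1(\Gamma)$. For each $\gamma$ choose $c_\gamma\in C$ with $\|\pi c_\gamma-\frac12e_\gamma\|_1<\frac1{10}$. Since $\Gamma$ is uncountable, there is an uncountable $\Gamma_0\subset\Gamma$ such that $\{c_\gamma:\gamma\in\Gamma_0\}$ is bounded in $Y$.

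Fix $m$ and $z\in\frac14A_m$. We shall show that $z\in C+M_2$, with a bounded set $M_2$ independent of $m$ and $z$. This suffices, because $\frac14A\subset\bigcup_m\frac14A_m+B$.

a) *A uniform family.* Let $\bar n$ be the largest of the $n_k$ with $k$ in a round of order $m$. Choose a balanced neighborhood $V$ whose $\bar n$-fold sum $V+\dots+V$ lies in $B_Y$. Then the arithmetic mean of at most $\bar n$ points of $V$ lies in $B_Y$.

The pairs $(w,x)$, with $w$ in a fixed countable dense subset of $E$ and $x\in\Phi$ rational-valued, are dense in $Y$. For each $\gamma\in\Gamma_0$ choose such a pair with
$$(w_\gamma,x_\gamma)\in c_\gamma+V,\qquad\|x_\gamma-\tfrac12e_\gamma\|_1<\tfrac1{10}.$$

By the Δ-system lemma [10], there are uncountably many $\gamma$ for which the supports of the $x_\gamma$ meet pairwise in one and the same finite set $\Delta$. There are only countably many possibilities for $w_\gamma$, for the restriction of $x_\gamma$ to $\Delta$, for $x_\gamma(\gamma)$, and for the list of the remaining non-zero values of $x_\gamma$. Hence there is an infinite set $\Gamma_1\subset\Gamma_0\setminus\Delta$ on which
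$$w_\gamma=w,\qquad x_\gamma=r+u_\gamma .$$
Here $r$ is supported in $\Delta$, and the $u_\gamma$ have pairwise disjoint supports outside $\Delta$. The non-zero values of each $u_\gamma$, listed with multiplicity, are the same numbers $a_1,\dots,a_J$, with $a_1=u_\gamma(\gamma)$. Thus

$$|a_1-\tfrac12|+\sum_{j\ge2}|a_j|+\|r\|_1<\tfrac1{10}. \tag{3.4}$$

Put $t_j=-\log|a_j|>0$. Since $a_1>\frac25$, we have $t_1<1$ and $\Theta(t_1)=0$.

b) *Averages.* Let $n\le\bar n$, and take $n$ distinct indices in $\Gamma_1$. The mean of the corresponding pairs $(w_\gamma,x_\gamma)$ is a point $(w,\bar x)\in C+B_Y$, with $\|\bar x\|_1<1$. By the disjointness of the supports, for any $\gamma\in\Gamma_1$,

$$s_n:=\Omega_0(x_\gamma)-\Omega_0(\bar x)=\sum_{j=1}^Ja_j\,[\Theta(t_j)-\Theta(t_j+\log n)]. \tag{3.5}$$

We have
$$(s_n,0)=(w,\bar x)-(w-\Omega_0(x_\gamma),0)-(\Omega_0(\bar x),\bar x).$$
The last two terms lie in a bounded set independent of $m$, $z$ and $n$. This follows from the first part of Lemma 3.1, together with $(w,x_\gamma)\in c_\gamma+B_Y$ and the choice of $\Gamma_0$. Therefore

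$$s_n\in C+M_1\qquad(n\le\bar n), \tag{3.6}$$

where $M_1$ is bounded and independent of $m$, $z$ and $n$.

c) *Choice of a round.* To a round $\{k',\dots,k''\}$ assign the interval $(\tau_{k'},\tau_{k''+1}]$. The $R_m$ rounds of order $m$ have disjoint intervals, and $\sum|a_j|<1$. So we can fix a round $\{k',\dots,k''\}$ of order $m$ such that, with
$$J_1=\{j:t_j\le\tau_{k'}\},\quad J_2=\{j:\tau_{k'}<t_j\le\tau_{k''+1}\},\quad J_3=\{j:t_j>\tau_{k''+1}\},$$
we have $\sum_{j\in J_2}|a_j|\le1/R_m$.

Note that $1\in J_1$, and that $v_l\in A_m$ for $l\le k''$. By (3.4),
$$\sigma:=\sum_{j\in J_1}a_j\in[\tfrac25,\tfrac35],\qquad h:=\sum_{j\in J_1}a_j\Theta(t_j)\in\tfrac1{10}A_m .$$

Let $k'\le k\le k''$, and consider (3.5) with $n=n_k$. For $j\in J_1$ we have $0<t_j\le\tau_k$, so $\Theta(t_j+\log n_k)=v_k$ by (3.2). These indices contribute $h-\sigma v_k$.

The other indices contribute the finite sum $\sum_l\lambda_lv_l$, where
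$$\lambda_l=\sum_{j\in J_2\cup J_3}a_j\,[\theta_l(t_j)-\theta_l(t_j+\log n_k)] .$$
For $l>k''$ we have $|\lambda_l|\le\varepsilon_l\log n_k\le\varepsilon_l\tau_l$. So this part of the sum lies in $Q$.

For $l\le k''$ the terms with $j\in J_3$ vanish. Since $\sum_l\theta_l\le1$, it follows that $\sum_{l\le k''}|\lambda_l|\le2/R_m$. By (3.1), this part lies in $(2/R_m)A_m\subset2B$. Altogether,

$$s_{n_k}\in h-\sigma v_k+Q+2B\qquad(k'\le k\le k''). \tag{3.7}$$

d) *Choice of an index.* The vector $h$ and the number $\sigma$ do not depend on $k$, and
$$(h-z)/\sigma\in\tfrac52\big(\tfrac1{10}+\tfrac14\big)A_m\subset A_m .$$
As $k$ runs through the round, $v_k$ runs through $P_m$. By (3.1), there is a $k$ in the round with $(h-z)/\sigma-v_k\in B$. Then $h-\sigma v_k\in z+B$, and (3.6) and (3.7) give
$$z\in C+M_1+Q+2B+B .$$
The set $M_2=M_1+Q+2B+B$ is bounded and independent of $m$ and $z$. ∎

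**4. Proof of Theorem 3.1.** Only property 3) remains. Let $C$ be a closed convex set lying in no closed half-space. Then $C$ is $\mu$-dense in $Y$, and $\pi(C)$ is dense in $\ell_1(\Gamma)$.

Consider the convex set
$$G=\{(w,x)\in Y_0:\ w\in A,\ \|x\|_1\le1\}.$$
By (3.3) it contains the unit ball of $Y_0$. Its closure $\overline G$ is therefore a convex neighborhood in $Y$. For $(w,x)\in G$ we have
$$(w,x)=(w-\Omega(x),0)+(\Omega(x),x)\in2A+B_Y .$$
Hence $\overline G\subset2A+B_Y+B_Y$. By Lemma 3.2, the convex neighborhood $W=\frac18\overline G$ satisfies $W\subset C+M'$ for some bounded set $M'$.

Let $y\in Y$ and $0<t<1$. Since $(1-t)C$ is $\mu$-dense,
$$y\in(1-t)C+tW\subset(1-t)C+tC+tM'=C+tM' .$$
Letting $t\to0$, we see that $y$ lies in the closure of $C$. Thus $C=Y$. ∎

**5. Consequences.**

COROLLARY 3.1. *There is a quasi-Banach space $Y$ of density $\aleph_1$, not locally convex and with separating dual, such that:*

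1) (Alt) *holds for every convex cone $N\subset Y$;*
2) (Dual) *and* (Ext) *fail for $N=\{0\}$;*
3) *$Y$ has no proper closed weakly dense subspace.*

Proof. Apply Theorem 3.1 with $E=\ell_p$, $0<p<1$, and $|\Gamma|=\aleph_1$. The space $Y$ has density $\aleph_1$, and it is not locally convex because it contains $E$. A point outside $E$ is separated from $0$ by a form $g\circ\pi$. A non-zero point of $E$ is separated from $0$ by an extension of a coordinate form.

Assertion 2) follows from Theorem 2.1. Assertion 3) follows from property 3) of Theorem 3.1.

To prove 1), suppose that $C=T(D)+N$ misses a balanced neighborhood $U$. Fix $c_0\in C$. The cone generated by $C$ misses $-c_0+U$. Indeed, $tc=-c_0+u$, with $t\ge0$, $c\in C$ and $u\in U$, would give
$$\frac{u}{1+t}=\frac{c_0+tc}{1+t}\in C\cap U .$$
The closure of this cone is thus a proper closed convex set, and it lies in a closed half-space. Being a cone, it lies in a half-space $\{g\ge0\}$ with $g\neq0$ continuous. Then $g\ge0$ on $T(D)+N$. Hence $g\in N^*$ and $g(Tx)\ge0$ for all $x\in D$. ∎

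Thus regularizability of the positive cone is exactly what the duality theorem requires in every metrizable space. It is exactly what the alternative requires in every separable metrizable space, and the latter statement already fails at density $\aleph_1$.
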